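# ESTIMATING THE TOTAL MASS OF A DIRICHLET PROCESS FROM A GRAPH OF COMPARISONS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be a sample from a Dirichlet process whose parameter is nonatomic, with total mass $\theta$ in a given compact interval. Suppose we learn only whether $X_i=X_j$, and only for the edges $ij$ of a graph chosen in advance. We prove that (1) $\theta$ can be estimated consistently if and only if the vertex integrity of the graph tends to infinity, and (2) for every graph with an edge, the minimax squared error has order $1/(1+\log h+\ell)$. Here $h$ is the $h$-index of the degrees, and $\ell$ is the largest $k$ such that the graph contains $e^{k^2}$ disjoint connected sets of $k$ vertices. For several classes of graphs we also obtain (3) local asymptotic normality and an efficient estimator. The information about $\log\theta$ is asymptotic to $\theta\log d+(\theta\log n)^{1/2}$ for connected $d$-regular graphs excluding a fixed complete bipartite subgraph, and to $(\theta\log n)^{1/2}$ when only consecutive observations are compared.

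*Key words and phrases.* Dirichlet process, ties, comparison graph, consistent estimation, local asymptotic normality.

**0. Summary.** Korwar and Hollander (1973) showed that the number $D(n)$ of distinct values in the sample satisfies $D(n)/\log n\to\theta$ a.s. To count distinct values one must be free to compare any two observations. They also suggested an estimator that compares observations only within disjoint pairs. That estimator is not consistent, because the proportion of tied pairs tends to a nondegenerate random limit, the homozygosity of population genetics. This raises the question of which sets of comparisons suffice, and how much each is worth.

Theorem 2.5 gives the minimax rate for every set of comparisons. By Corollary 2.9, consistency fails exactly when, along a subsequence, deleting boundedly many observations leaves connected pieces of bounded size. Thus disjoint pairs fail, and so does comparing everything with a fixed number of reference observations, whereas the overlapping pairs $(X_i,X_{i+1})$ succeed. Theorem 3.1 finds the exact asymptotic information when high degrees dominate, and for locally sparse graphs that are regular or have small $h$-index.

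**1. Preliminaries.** We collect here the notation and the known results that we need. The parameter $\alpha$ is a finite, $\sigma$-additive, nonatomic measure on a standard Borel space $\mathscr X$. Its total mass $\theta=\alpha(\mathscr X)$ lies in $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$. Unless otherwise indicated, constants $c,C$ depend only on $\Theta$, and $O_P$, $o_P$ are uniform over $\Theta$.

THEOREM 1.1 (Ferguson (1973)). *Let $J_1>J_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\theta w^{-1}e^{-w}dw$. Their sum $Z$ is gamma with shape $\theta$. Put $p_j=J_j/Z$, and let the $V_j$ be i.i.d. with law $\alpha/\theta$, independent of the $J_j$. Then $\sum p_j\delta_{V_j}$ is a Dirichlet process with parameter $\alpha$.*

We call the $J_j$ *jumps*. The $V_j$ are distinct, so the ties in the sample are those of independent *colours*, colour $j$ having probability $p_j$.

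THEOREM 1.2 (Korwar and Hollander (1973)). *The probability that $X_{b+1}$ differs from all of $X_1,\dots,X_b$ is $\theta/(\theta+b)$, and $D(n)/\log n\to\theta$ a.s.*

DEFINITION 1.1. A *comparison graph* $G$ is a finite simple graph, with at least one edge, whose vertices index the sample. The data are the indicators of $X_i=X_j$ for the edges $ij$. Their law is denoted by $Q_\theta$.

DEFINITION 1.2. The *$h$-index* $h$ of $G$ is the largest integer such that at least $h$ vertices have degree at least $h$. Let $N_k$ be the largest number of disjoint connected sets of $k$ vertices, and put
$$\ell_\theta=\max\{k\ge1:\theta\log N_k\ge k^2\},\qquad \ell=\ell_1,\qquad \kappa=1+\log h+\ell,$$
with $\max\emptyset=0$.

At most $h$ vertices have degree greater than $h$. Since $N_k$ is nonincreasing,
$$(\theta/\theta')^{1/2}\ell_{\theta'}-1\le\ell_\theta\le\ell_{\theta'},\qquad\theta\le\theta'.\tag{1.1}$$

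DEFINITION 1.3 (Barefoot, Entringer and Swart (1987)). The *vertex integrity* $\iota(G)$ is the minimum, over vertex sets $A$, of $|A|$ plus the size of the largest component of $G-A$.

For a summable sequence $x$ of positive numbers, let $\sigma_r(x)=\sum x_j^r$, and let $e_r(x)$ be the $r$th elementary symmetric function, with $e_0=1$. We omit the argument when it is $p=(p_j)$. Newton's identities are
$$re_r=\sum_{i=1}^r(-1)^{i-1}\sigma_ie_{r-i}.\tag{1.2}$$
If $\sum x_j\le1$, then $e_r(x)$ is nonincreasing in $r$.

We write $\|\cdot\|$ for the $L^1$ distance between laws, and $\rho(\mu,\mu')=\int(d\mu\,d\mu')^{1/2}$ for their affinity. Applying a Markov kernel does not decrease $\rho$. Replacing $\mu$ by $\mu''$ changes $\rho$ by at most $\|\mu-\mu''\|^{1/2}$, and $1-\rho$ is subadditive over products. The two error probabilities of any test sum to at least $\rho^2/2$. Poisson processes with intensities $\theta\nu$ and $\theta'\nu$, where $\nu$ has finite mass $|\nu|$, have affinity
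$$\exp\{-\tfrac12(\sqrt\theta-\sqrt{\theta'})^2|\nu|\}.\tag{1.3}$$

**2. The optimal rate for an arbitrary graph and a criterion for consistency.** Put $s_j=-\log p_j$ and $\omega_k=\log(e_{k-1}/e_k)$. Our estimators have the form $k/\hat s_k$, where $\hat s_k$ estimates $s_k$ or $\omega_k$. They rest on the following lemma.

LEMMA 2.1. (i) *$E(s_k-k/\theta)^2\le Ck$ and $E(\omega_k-k/\theta)^2\le Ck$.*

(ii) *Uniformly in $k\le K$, we have $s_k=k/\theta+O_P(K^{1/2})$, and each of $\omega_k-s_k$, $s_{k+1}-s_k$ and $\log\sum_{j\ge k}(p_j/p_k)$ is $O_P(\log K)$.*

(iii) *Let $q$ consist of the jumps not exceeding $a$, normalized to sum to one. Then $-\log e_k(q)\ge k^2/(2\theta)-O_P(k^{3/2})$, uniformly in $a$.*

PROOF. Let $L(x)=\int_x^\infty w^{-1}e^{-w}dw$. The variables $\Gamma_j=\theta L(J_j)$ are the arrival times of a unit Poisson process. We have $|L(x)-\log^+(1/x)|\le1$ and $|L(x)-L(y)|\le|\log(x/y)|$. Hence
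$$|s_j-\Gamma_j/\theta|\le1+2|\log Z|,\qquad s_j-s_i\ge(\Gamma_j-\Gamma_i)/\theta\quad(j\ge i).\tag{2.1}$$
In particular $\sum_{j\ge k}p_j/p_k\le\xi_k=\sum_{j\ge k}e^{-(\Gamma_j-\Gamma_k)/\theta}$, and $E\xi_k=1+\theta$.

Every $k$-set of indices contains an index at least $k$, and every $(k-1)$-set omits an index at most $k$. So for any decreasing positive summable sequence $x$,
$$x_k/k\le e_k(x)/e_{k-1}(x)\le\sum_{j\ge k}x_j,\qquad e_k(x)\ge x_1\cdots x_k.\tag{2.2}$$
Thus $-\log\xi_k\le\omega_k-s_k\le\log k$. Now (i) follows from (2.1), and (ii) from Kolmogorov's inequality and union bounds.

The jumps below $a$, mapped by $x\mapsto\theta(L(x)-L(a))$, again give unit Poisson arrivals $\Gamma'_i$. With $\xi'_i$ defined from these, (2.2) gives $e_k(q)\le\prod_{i\le k}\xi_i'e^{-(\Gamma'_i-\Gamma'_1)/\theta}$. This proves (iii). □

LEMMA 2.2. *Let $\sigma_i,\sigma'_i\in[-1,1]$ for $i\le r$, and define $e_i,e'_i$ by (1.2). Then*
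$$|e_r-e'_r|\le r\max_{i\le r}|\sigma_i-\sigma'_i|,\qquad|\sigma_r-\sigma'_r|\le3^r\max_{i\le r}|e_i-e'_i|.$$

PROOF. Induction in (1.2) gives $|e_i|,|e'_i|\le1$, and then the first inequality. If $\delta$ is the second maximum, (1.2) gives $|\sigma_r-\sigma_r'|\le(2r-1)\delta+\sum_{i<r}|\sigma_i-\sigma'_i|$. Induction gives the second inequality. □

A graph offers two ways of learning about $p$: through its connected sets and through its vertices of high degree.

LEMMA 2.3. *If $N_k\ge1$, there are statistics $\hat e_0,\dots,\hat e_k$ with $E\max_{r\le k}(\hat e_r-e_r)^2\le k^3/N_k$. Whenever $\max_{r\le k}|\hat e_r-e_r|\le e_k/2$, the statistic $\log(\hat e_{k-1}/\hat e_k)$ is within $\log3$ of $\omega_k$.*

PROOF. Take $N_k$ disjoint connected $k$-sets, and order each so that its initial segments are connected. The data show whether the first $r$ vertices of a set all have the same colour. Given $p$, these events are independent across sets and have probability $\sigma_r$. Insert their relative frequencies in (1.2) and apply Lemma 2.2. The last assertion uses $e_{k-1}\ge e_k$. □

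Statistics are given the value 1 wherever their defining formula has no meaning.

LEMMA 2.4. *Let $H=\log h$ be large and put $u=H^6/h$. There is a finite increasing list of statistics $\hat s_1,\hat s_2,\dots$ with the following property, with probability $1-O(1/H)$. We have $|\hat s_j-s_j|\le1$ whenever $p_j\ge2u$, and all later entries exceed $-\log(2u)-1$.*

PROOF. Choose $h$ vertices of degree at least $h$, called hubs. Let $\hat p(v)$ be the fraction of the neighbours of a hub $v$ that are tied with it. Outside an event of probability $O(1/H)$, the following hold.

(a) Every colour with $p_j\ge u/2$ occurs at a hub. The failure probability is at most $(2/u)e^{-hu/2}$.

(b) A hub of colour $j$ has $|\log\hat p(v)+s_j|\le H^{-2}$ if $p_j\ge u/2$, and $\hat p(v)<u$ otherwise. By Chernoff's bound the failure probability is at most $2he^{-cH^2}$.

(c) The $s_j$ with $p_j\ge u/2$ are more than $4H^{-2}$ apart. Indeed, Lemma 2.1(i) shows that there are at most $2\theta_+H$ of them with probability $1-O(1/H)$. By (2.1), each gap is at most $4H^{-2}$ with probability $O(H^{-2})$.

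Sort the values $-\log\hat p(v)$ for which $\hat p(v)\ge u$, and cut the list at gaps larger than $2H^{-2}$. The resulting blocks correspond to different colours, and every colour with $p_j\ge2u$ is represented. Let $\hat s_j$ be the least value in the $j$th block. □

Together these two methods attain the optimal rate on every graph.

THEOREM 2.5. *There are constants $0<c<C$, depending only on $\Theta$, such that for every comparison graph*
$$\frac c\kappa\le\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta(\hat\theta-\theta)^2\le\frac C\kappa .$$

The lower bound requires three further lemmas. The first shows that $k$ power sums say almost nothing about the jumps lying well beyond the first $k$. Write $S(\cdot)=(\sigma_1,\dots,\sigma_k)$ for the power sums of a collection of numbers.

LEMMA 2.6. *Let $\theta_n\to\theta$, $k=k_n\to\infty$, $a=a_n\in(0,1]$ and $\varepsilon>0$. Put $\tau=ae^{-(1+\varepsilon)k/\theta}$. Under $\theta_n$, the laws of $S(\text{jumps in }(0,a])$ and $S(\text{jumps in }(\tau,a])$ are at distance $o(1)$.*

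PROOF. Let $a'=ae^{-(1+\varepsilon/2)k/\theta}$. With probability tending to one, $(a',a]$ contains at least $k$ jumps and the jumps below $\tau$ sum to at most $k\tau$. Select $k$ of the former at random, and condition on all the other jumps. The selected jumps $W=(W_1,\dots,W_k)$ are i.i.d. with density proportional to $w^{-1}e^{-w}$ on $(a',a]$. It suffices to show that the laws of $S(W)$ and $S(W)+S(x)$ are at distance $o(1)$, uniformly over positive sequences $x$ with $\sum x_j\le k\tau$.

Put $d_{il}=|\log(w_i/w_l)|$ and $g(d)=-\log(1-e^{-d})$. Call $w$ *good* if

- all the $d_{il}$ with $i\ne l$, and all distances of the $\log w_i$ from $\log a'$ and $\log a$, exceed $k^{-2}$;
- $\sum_{l\ne i}g(d_{il})\le k^{2/3}$ for every $i$.

The density of $\log W_i$ is $O(1/k)$, and $g$ and $g^2$ are integrable. So each of these sums has bounded second moment, and $W$ is good with probability $1-O(k^{-1/3})$.

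Starting from a good $w$, solve
$$\dot w_i=\sum_j\int_0^{x_j}\varphi_i(y)\,dy,$$
where the $\varphi_i$ are the Lagrange polynomials for the current nodes $w_1,\dots,w_k$. Interpolation of $ry^{r-1}$, $r\le k$, shows that $S(w)$ moves with constant velocity $S(x)$.

As long as no $\log w_i$ has moved by more than $k^{-6}$, each $g(d_{il})$ has changed by at most $4k^{-4}$. For $0\le y\le a'$ we then have
$$|\varphi_i(y)|\le\exp\sum_{l\ne i}g(d_{il})\le\exp(k^{2/3}+1).$$
Hence $|\dot w_i|/w_i\le k\exp\{k^{2/3}+1-\varepsilon k/(2\theta)\}<k^{-6}$ for large $k$. The solution therefore stays in this neighbourhood until time one.

The map $S$ is one-to-one up to order, with Jacobian $k!\prod_{i<l}|w_i-w_l|$ in absolute value. So the density $f$ of $S(W)$ satisfies
$$f(S(w))\propto\prod_iw_i^{-1}e^{-w_i}\Big/\prod_{i<l}|w_i-w_l|.$$
Since $\log|w_i-w_l|=\log\max(w_i,w_l)-g(d_{il})$, the logarithm of this expression changes by $O(k^{-2})$ along the solution. Thus $f(S(w)+S(x))\ge(1-o(1))f(S(w))$ for all good $w$. It follows that $\int\{f(z)-f(z+S(x))\}^+dz\to0$. □

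LEMMA 2.7. *Let $q,q'$ be probability sequences with $|e_r(q)-e_r(q')|\le\delta$ for $r\le m$. The laws of the partitions formed by the ties among $m$ draws from $q$ and from $q'$ are at distance at most $(3m)^m\delta$.*

PROOF. The probability that colour is constant on each block of a partition $\mathcal B$ is $\prod_{B\in\mathcal B}\sigma_{|B|}$. By Lemma 2.2 its values under $q$ and $q'$ differ by at most $3^m\delta$. Now apply Möbius inversion in the partition lattice. The absolute values of the coefficients for a partition $\mathcal A$ sum to $|\mathcal A|!$, and $\sum_{\mathcal A}|\mathcal A|!\le m^m$. □

LEMMA 2.8. *Let $G_n$ be comparison graphs, and let $\theta_n,\theta'_n\to\theta$, $k=k_n\to\infty$ and $0<\gamma<1$. Suppose that either*

(i) *$\log N_k\le\gamma k^2/(2\theta)$; or*

(ii) *$\log N_k\le\gamma k^2/\theta$ and, for each fixed $A$, the largest number of edges spanned by at most $Ak$ vertices is $o(k^2)$.*

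*If $\limsup(\theta\log h+k)\log^2(\theta'_n/\theta_n)\le t^2$, then $\liminf\rho(Q_{\theta_n},Q_{\theta'_n})\ge e^{-t^2/8}$.*

PROOF. Fix $\varepsilon>0$ and $\gamma'\in(\gamma,1)$, and put
$$\beta=\varepsilon k,\qquad b=e^{-4\beta}/h,\qquad a=e^{-\beta}b,\qquad\delta=e^{-\gamma'k^2/(2\theta)}.$$
Let $U$ consist of the jumps above $a$, together with $S(\text{jumps in }(0,a])$. Let $q$ be as in Lemma 2.1(iii). Call a sequence of jumps *typical* if
$$Z\ge e^{-\beta/2},\qquad\sum_{J_j\le b}J_j\le be^{\beta/2},\qquad\#\{j:a<J_j\le b\}\ge\theta\beta/2,\qquad e_k(q)\le\delta.$$
This event has probability tending to one under both parameter sequences. We claim that
$$\text{two typical sequences with the same }U\text{ give data laws at distance }o(1),\text{ uniformly.}\tag{2.3}$$

Two such sequences have the same $Z$, and assign the same probabilities to the colours with $J_j>a$. Their sequences $q,q'$ satisfy $e_r(q)=e_r(q')$ for $r\le k$, and $|e_r(q)-e_r(q')|\le\delta$ for all $r$.

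Call a vertex *light* if its colour has $J_j\le b$. Each vertex is light independently, with probability at most $e^{-3\beta}/h$. With probability at least $1-e^{-3\beta}$, no vertex of degree greater than $h$ is light.

Consider the connected sets of $m\ge k$ vertices, all of degree at most $h$. Each meets the $kN_k$ vertices of a largest family of disjoint connected $k$-sets. At most $(4h)^m$ of them contain a given vertex, because there are at most $4^m$ plane trees on $m$ vertices. The expected number of these sets that are entirely light is therefore at most
$$kN_k(4e^{-3\beta})^m.\tag{2.4}$$
This tends to zero for $m=m_0=k+\lceil k/(\varepsilon\theta)\rceil$. Call the components of the subgraph induced by the light vertices *clusters*. With probability tending to one, every cluster has fewer than $m_0$ vertices, all of degree at most $h$.

Condition on the set of light vertices and on the colours of the other vertices, and assume the event just described. The conditioning variables have the same law for both sequences. What remains of the data are the patterns of ties inside the clusters, and these are independent.

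For a cluster of size $m$, let $f,f'$ be the two laws of its pattern. Condition further on which of its vertices have $J_j\le a$ and on the colours of the rest. Lemma 2.7 then gives
$$f=f'\quad\text{if }m\le k,\qquad\|f-f'\|\le(3m)^m\delta\quad\text{in general.}\tag{2.5}$$
In case (i), $N_k\delta\le1$. By (2.4) and (2.5), the expected sum of $\|f-f'\|$ over the clusters is at most $k\sum_{m>k}(12m_0e^{-3\beta})^m$, which tends to zero.

In case (ii), take any possible pattern on a cluster and contract its tied edges. The resulting simple graph has $o(k^2)$ edges. A graph of chromatic number $\chi$ has at least $\binom\chi2$ edges, so this one has a proper colouring with $o(k)$ colours. We may take these from the colours with $a<J_j\le b$, each of which has conditional probability at least $e^{-3\beta/2}$. That colouring reproduces the pattern. Hence every possible pattern has probability at least $e^{-3\beta m/2}$, and
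$$1-\rho(f,f')\le\sum(f-f')^2/f\le e^{3\beta m/2}(3m)^{2m}\delta^2.$$
Now $N_k\delta^2\le1$. The expected sum of $1-\rho(f,f')$ over the clusters is thus at most $k\sum_{m>k}(36m_0^2e^{-3\beta/2})^m$, which tends to zero. This proves (2.3) in both cases.

Average the two laws of the jumps, condition on typicality, and take the conditional law of the data given $U$. By (2.3), this single Markov kernel, applied to $U$, reproduces both $Q_{\theta_n}$ and $Q_{\theta'_n}$ up to $o(1)$. By Lemma 2.6, the law of $U$ is in turn reproduced up to $o(1)$, under both parameters, by one function of the jumps above $\tau=ae^{-(1+\varepsilon)k/\theta}$. Therefore (1.3) gives
$$\rho(Q_{\theta_n},Q_{\theta'_n})\ge\exp\{-\tfrac12(\sqrt{\theta_n}-\sqrt{\theta'_n})^2L(\tau)\}-o(1).$$
Here $\theta L(\tau)\le\theta\log h+(1+\varepsilon+5\theta\varepsilon)k+\theta$, and $(\sqrt{\theta_n}-\sqrt{\theta'_n})^2=(\theta/4+o(1))\log^2(\theta'_n/\theta_n)$. Let $n\to\infty$ and then $\varepsilon\to0$. □

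PROOF OF THEOREM 2.5. For the upper bound we may assume that $\kappa$ is large. We exhibit an integer $k\ge c\kappa$ and a statistic $\hat s$ that is within 2 of $\omega_k$, or of $s_k$, with probability $1-O(1/\kappa)$. Truncating $\hat s/k$ to $[1/\theta_+,1/\theta_-]$ and inverting then gives risk $O(1/\kappa)$, by Lemma 2.1(i).

Suppose that $\ell\ge\kappa/3$. Take $k=\lfloor\min(1,\sqrt{\theta_-}/2)\,\ell\rfloor$, so that $N_k\ge e^{\ell^2}$. Since $-\log e_k\le\sum_{j\le k}s_j$, Lemma 2.1(i) and Chebyshev's inequality give $e_k\ge e^{-\ell^2/4}$ with probability $1-O(1/\ell)$. Lemma 2.3 now supplies $\hat s$.

Otherwise $\log h\ge\kappa/3$. Take $k=\lfloor\frac12\theta_-\log h\rfloor$. Then $p_k\ge2u$ with probability $1-O(1/\kappa)$, and Lemma 2.4 supplies $\hat s$.

For the lower bound put $\theta=\theta_-$. We show that there are $K_0$ and $c_0>0$ such that
$$\rho(Q_\theta,Q_{\theta\exp(K^{-1/2})})\ge c_0\quad\text{whenever }K\ge\max(K_0,\kappa).\tag{2.6}$$
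Consider any $K_n\to\infty$ and any graphs with $\kappa(G_n)\le K_n$. For $k=\lceil(1+2\sqrt\theta)K_n\rceil$ we have $\log N_k<(\ell+1)^2\le k^2/(4\theta)$. So Lemma 2.8(i) applies with $t^2=\theta+1+2\sqrt\theta$. Hence (2.6) holds with $c_0=\frac12e^{-t^2/8}$, since otherwise some such sequence would contradict the lemma.

The testing inequality now bounds the risk below by $c/\max(K_0,\kappa)$. Since $\kappa\ge1$, the theorem follows. □

COROLLARY 2.9. *For a sequence $G_n$ of comparison graphs, there are estimators consistent at every $\theta\in\Theta$ if and only if $\iota(G_n)\to\infty$.*

PROOF. By Theorem 2.5, $\kappa\to\infty$ is sufficient. By (2.6) with $K$ fixed, it is necessary.

Let $A$ attain the minimum in Definition 1.3. Vertices outside $A$ have degree less than $\iota$, and every connected set of more than $\iota$ vertices meets $A$. Hence $h\le\iota$ and $\ell\le\iota$. Conversely, deleting a largest family of disjoint connected $(\ell+1)$-sets shows that $\iota\le(\ell+1)e^{(\ell+1)^2}+\ell$. So $\kappa\to\infty$, $\ell\to\infty$ and $\iota\to\infty$ are equivalent. □

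For the complete graph, the likelihood theory goes back to Ewens (1972) and Antoniak (1974), and $D(n)$ is sufficient. We know of no earlier determination of the rate for general graphs. The term comparison graph is taken from Meir (2021), who uses such graphs to test uniformity by counting ties. In his analysis, edges that share a vertex are a cost; here they are indispensable.

Matching power sums is an established route to lower bounds for symmetric functionals; see Raskhodnikova, Ron, Shpilka and Smith (2009). The expansion in Lemma 2.7 is of the kind used by Stanley (1995) for the chromatic symmetric function. The reduction to small clusters is in the spirit of the disagreement percolation of van den Berg and Maes (1994).

**3. Local asymptotic normality and an efficient estimator.** *In this section the $G_n$ are comparison graphs with $\iota(G_n)\to\infty$.* We call them *locally sparse* if the largest number of edges spanned by $\ell$ vertices is $o(\ell^2)$.

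Kővári, Sós and Turán (1954) proved that a graph on $m$ vertices with no subgraph $K_{s,s}$ has $O(m^{2-1/s})$ edges, for fixed $s$. So excluding a fixed complete bipartite subgraph is enough. Trees, planar graphs, graphs of bounded degree and hypercubes are all locally sparse.

THEOREM 3.1. *Suppose that one of the following holds:*

(a) *$\ell=o(\log h)$;*

(b) *the $G_n$ are locally sparse and $\log h=o(\ell)$;*

(c) *the $G_n$ are locally sparse and regular.*

*Put $I_n=I_n(\theta)=\theta\log h+\ell_\theta$. There are estimators $\hat\theta_n$ with the following property. Let $\theta$ be interior to $\Theta$, let $t$ be real, and put $\theta_n=\theta\exp(tI_n^{-1/2})$ and $T_n=I_n^{1/2}\log(\hat\theta_n/\theta)$. Then $T_n$ converges in law to $N(t,1)$ under $Q_{\theta_n}$, and under $Q_\theta$*
$$\log(dQ_{\theta_n}/dQ_\theta)=tT_n-t^2/2+o_P(1).\tag{3.1}$$

Thus $I_n$ is the information about $\log\theta$, and $\hat\theta_n$ is regular and asymptotically efficient. The proof depends on recovering nearly the first $I_n$ weights.

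LEMMA 3.2. *Under the hypotheses of Theorem 3.1 there are statistics $\hat s_k$ such that, for each $\varepsilon\in(0,1)$,*
$$\max_{k\le(1-\varepsilon)I_n(\theta)}|\hat s_k-s_k|=o_P(I_n^{1/2}).$$

PROOF. In case (a) use Lemma 2.4. By Lemma 2.1, $p_k\ge2u$ throughout the stated range with probability tending to one.

In case (b) use Lemma 2.3 separately for each $k$. For large $n$ the stated range lies within $k\le(1-\varepsilon/2)\ell_\theta$, where $\log N_k\ge\ell_\theta^2/\theta$. With probability tending to one, all the errors in Lemma 2.3 are then at most $\ell^3\exp\{-\ell_\theta^2/(2\theta)\}$. On the other hand,
$$-\log e_k\le\sum_{j\le k}s_j\le(1-\varepsilon/2)^2\ell_\theta^2/(2\theta)+O_P(\ell^{3/2}).$$
Lemmas 2.3 and 2.1(ii) give $\hat s_k-s_k=O_P(\log\ell)$, uniformly in the range.

In case (c) let $d=h$ be the degree. We use the construction for (a) if $\log d\ge\ell^{5/4}$, and that for (b) if $\log d\le\ell^{3/4}$. Assume that we are between these bounds, and let $\lambda$ be the logarithm of the number of vertices.

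Since $\ell\le\lambda^{1/2}$, we have $\log d\le\lambda^{5/8}$. A maximal set of vertices at mutual distance at least three gives $N\ge e^\lambda/(d^2+1)$ disjoint stars with $d$ leaves each. Also $d>\ell$. It follows that $\ell\sim\lambda^{1/2}$, that $d\ge\exp(\lambda^{1/3})$ for large $n$, and that $\ell_\theta\sim(\theta\lambda)^{1/2}$.

We suppress the large weights by setting
$$b=\lfloor d/\lambda^6\rfloor,\qquad x_j=(b/\lambda)\,p_j(1-p_j)^b.$$
Theorem 1.2 gives $E\sum x_j\le\theta/\lambda$, so we may assume that $\sum x_j\le1$.

Fix $r\le\lambda$ and order the leaves of a star at random. Let $Y_r$ be the probability, given the data, that the first $r-1$ leaves are tied with the centre and the next $rb$ are not. Then $E\{(b/\lambda)^rY_r\mid p\}=\sigma_r(x)$. All placements of $r-1$ ties among the first $rb+r-1$ leaves are equally likely, so
$$Y_r\le\binom{rb+r-1}{r-1}^{-1}\le b^{1-r}.$$
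Average $(b/\lambda)^rY_r$ over the $N$ stars, truncate at one, and apply (1.2). By Lemma 2.2 we obtain statistics with
$$\max_{i\le\lambda}|\hat e_i-e_i(x)|=O_P(b\lambda^{3/2}N^{-1/2})=O_P(e^{-\lambda/2+o(\lambda)}).\tag{3.2}$$

Let $j_0$ and $j_1$ count the colours with $bp_j\ge1$ and with $bp_j\ge\lambda^2$, respectively. By (2.1) and Lemma 2.1,
$$j_0-j_1=O_P(\log\lambda),\qquad j_0=\theta\log d+o_P(\ell).$$
For $j>j_0$ we have $x_j\ge bp_j/(4\lambda)$, while $\sum_{j\le j_1}x_j\le(b/\lambda)e^{-\lambda^2}$. Applying (2.2) to the decreasing rearrangement of $x$ gives
$$\frac{b\,p_{j_0+i}}{4\lambda i}\le\frac{e_i(x)}{e_{i-1}(x)}\le\frac b\lambda\Big(e^{-\lambda^2}+\sum_{j\ge j_1+i}p_j\Big).\tag{3.3}$$

Restrict $i$ to $i\le(1-\varepsilon/2)\ell_\theta$. Since $I_n^{1/2}=o(\ell)$, the left inequality and Lemma 2.1(ii) give
$$-\log e_i(x)\le i^2/(2\theta)+o_P(\lambda)\le(1-\varepsilon/2)^2\lambda/2+o_P(\lambda).$$
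Comparison with (3.2) shows that $\hat e_i/e_i(x)\to1$ in probability, uniformly in this range.

Finally, let $\hat\jmath$ be the number of entries in the list of Lemma 2.4 that do not exceed $\log b-1$. Since $1/b\ge2u$, we have $j_1\le\hat\jmath\le j_0$ with probability tending to one. Keep these entries as $\hat s_1,\dots,\hat s_{\hat\jmath}$, and define
$$\hat s_{\hat\jmath+i}=\log d+\log(\hat e_{i-1}/\hat e_i),\qquad i\ge1.$$
By (3.3) and Lemma 2.1(ii), $\hat s_{\hat\jmath+i}-s_{\hat\jmath+i}=O_P(\log^2\lambda)$, uniformly in our range of $i$. With probability tending to one, this covers every $k\le(1-\varepsilon)I_n$. □

PROOF OF THEOREM 3.1. Lemma 3.2 is uniform over $\Theta$. It therefore remains true with $\varepsilon=\varepsilon_n$ for some sequence $\varepsilon_n\to0$ that does not depend on $\theta$, and we may take $\varepsilon_n\ge\kappa^{-1/4}$. Let $\tilde\theta\in\Theta$ be the estimator of Theorem 2.5, and set
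$$\hat k=\lfloor(1-2\varepsilon_n)I_n(\tilde\theta)\rfloor,\qquad\hat\theta_n=\hat k/\hat s_{\hat k}.$$

Work under $\theta_n$. By (1.1), $I_n$ has order $\kappa$ and $I_n(\tilde\theta)/I_n(\theta_n)=1+O_P(\kappa^{-1/2})$. Thus $\hat k/I_n\to1$ in probability, and $\hat k\le(1-\varepsilon_n)I_n(\theta_n)$ with probability tending to one. Lemma 3.2 and (2.1) give $\hat s_{\hat k}=\Gamma_{\hat k}/\theta_n+o_P(I_n^{1/2})$.

Kolmogorov's inequality allows us to replace $\hat k$ by $\lfloor I_n\rfloor$ in $(\Gamma_{\hat k}-\hat k)/I_n^{1/2}$, which is therefore asymptotically standard normal. Hence $T_n$ converges in law to $N(t,1)$.

Next we show that
$$\liminf\rho(Q_\theta,Q_{\theta_n})\ge e^{-t^2/8}.\tag{3.4}$$
In case (a), apply Lemma 2.8(i) with $k=2(\ell_{2\theta}+1)=o(\log h)$. In cases (b) and (c), apply Lemma 2.8(ii) with $k=\lceil(1+\varepsilon)(\ell_\theta+1)\rceil$, and let $\varepsilon\to0$. Its condition on edges follows from local sparseness by averaging over subsets of $\ell$ vertices.

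Let $f,f'$ be the mass functions of $Q_\theta,Q_{\theta_n}$; they have the same support. Let $T_n^A$ be $T_n$ truncated at $\pm A$, and put $g=\exp(tT_n^A/2-t^2/4)$. Then
$$E_\theta\,g^{-1}\{g-(f'/f)^{1/2}\}^2=E_\theta g+E_{\theta_n}g^{-1}-2\rho(Q_\theta,Q_{\theta_n}).$$
Let $n\to\infty$ and then $A\to\infty$. Both expectations on the right tend to $e^{-t^2/8}$, so by (3.4) the left side tends to zero. On $\{|T_n|\le A_0\}$, for $A\ge A_0$, the function $g$ does not depend on $A$ and is bounded away from $0$ and $\infty$. Since $T_n$ is tight, (3.1) follows. □

COROLLARY 3.3. *Let $G_n$ be connected, with $n$ vertices, and suppose that it excludes a fixed complete bipartite subgraph. If $G_n$ is $d_n$-regular, Theorem 3.1 applies with*
$$I_n\sim\theta\log d_n+(\theta\log n)^{1/2}.$$
*If instead its maximum degree is $\exp\{o((\log n)^{1/2})\}$, as for a path, the theorem applies with $I_n\sim(\theta\log n)^{1/2}$.*

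PROOF. Let $\Delta$ be the maximum degree. In a rooted spanning tree with at least $k$ vertices, a minimal branch with at least $k$ vertices has at most $k\Delta$. Removing such branches in turn gives $\lfloor n/(k\Delta)\rfloor\le N_k\le n$.

Hence $\ell_\theta\sim(\theta\log n)^{1/2}$ when $\log\Delta\le(\log n)^{3/4}$. In the remaining regular case, both $\ell_\theta$ and $(\log n)^{1/2}$ are $o(\log d_n)$. □

Case (a) includes the complete graph, for which $I_n\sim\theta\log n$. It also includes every sequence of graphs on $n$ vertices with $\log h/(\log n)^{1/2}\to\infty$.

Local sparseness cannot be dropped from (b). Join $i$ and $j$ when $0<|i-j|\le\log n$. Then $\log h=o(\ell)$ and $\ell_\theta\sim(\theta\log n)^{1/2}$, but the graph contains $N=n^{1-o(1)}$ disjoint cliques of size $\lfloor\log n\rfloor$. Given $p$, the first $k$ vertices of a clique have distinct colours with probability $k!\,e_k$. The relative frequency of this event has squared coefficient of variation at most $1/(Ne_k)$. So Lemma 3.2 holds with $(2\theta\log n)^{1/2}$ in place of $I_n$. Using Lemma 2.8(i), the proof of Theorem 3.1 shows that this larger quantity is the information. We have not determined the exact constant for all graphs.

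Lemma 2.8 also settles how best to spend $M$ comparisons fixed in advance, as $M\to\infty$. A graph with $M$ edges has $h^2\le2M$, and $N_k\le M$ for $k\ge2$. Taking $k=\lceil(\log M)^{2/3}\rceil$ shows that (3.4) holds with $\frac12\theta\log M$ in place of $I_n$. So no fixed graph carries asymptotically more information than $\frac12\theta\log M$, and a complete graph attains this amount.

Comparisons chosen sequentially can carry twice as much. Take $n=\lfloor M/\log^2M\rfloor$ observations, and compare each with one representative of every value seen before it. This reveals all the ties, and so gives information asymptotic to $\theta\log M$. It uses at most $nD(n)$ comparisons, which by Theorem 1.2 is almost surely less than $M$ for all large $M$.
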